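# Tight Approximation for Fair Correlation Clustering

Claude

*Autonomous unpublished manuscript*

## Abstract

In fair correlation clustering, the points belong to $\ell$ possibly overlapping protected groups, and group $i$ may fill at most an $\alpha_i$ fraction of any cluster. Ahmadian and Negahbani gave an $O(1/(\epsilon\min_i\alpha_i))$-approximation whose clusters are singletons or exceed these bounds by a factor of at most $1+\epsilon$. We improve their theorem in three ways.

- We obtain the ratio $1/\epsilon^2+O(1/\epsilon)$ for all values of the $\alpha_i$. Unless P = NP, the leading term is optimal, including its constant.
- We obtain the ratio $O(1/\epsilon)$, with an absolute constant, when $\epsilon$ and $\min_i\alpha_i$ are fixed. This is optimal up to the constant. The ratio is also $O(1/\epsilon)$ when every point lies in $O(1)$ groups.
- We obtain a $6.17$-approximation in which every cluster is exactly fair. This holds for any fixed number of overlapping groups, and for any number of disjoint groups under proportional representation.

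## 1 Introduction

Correlation clustering [4] starts from a complete graph whose edges are marked similar ($+$) or dissimilar ($-$), and asks for a partition that contradicts as few marks as possible. When the points are people, one may also require that no protected group, or *color*, is over-represented in a cluster [1, 2, 10].

For overlapping colors with arbitrary upper bounds $\alpha_i$, the best guarantee we know of is due to Ahmadian and Negahbani [3]. Write $\alpha=\min_i\alpha_i$. Their algorithm has ratio $O(1/(\epsilon\alpha))$. It may violate the bounds by a factor of $1+\epsilon$, and it exempts singleton clusters from them.

This ratio can be linear in the number of points even for constant $\epsilon$, since one rare color is enough to make $\alpha$ small. We show that the dependence on $\alpha$ can be removed, and we determine the best possible dependence on $\epsilon$. In two common settings we also remove the violation and the exemption.

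### 1.1 Our Result

Let $\Delta$ be the largest number of colors on one point. The first three rows below use the same relaxation of fairness as [3]. The last two use none.

| Setting | Previous ratio | This paper | NP-hardness |
|---|---|---|---|
| Any instance | $O(\frac1{\epsilon\alpha})$ [3] | $\frac1{\epsilon^2}+\frac{11}\epsilon+12$ | $\frac{1-O(\sqrt\epsilon)}{\epsilon^2}$ |
| Fixed $\epsilon$ and $\alpha$ | $O(\frac1{\epsilon\alpha})$ [3] | $\frac{16}\epsilon+18$ (randomized) | $\Omega(\frac1\epsilon)$ |
| At most $\Delta$ colors per point | $O(\frac1{\epsilon\alpha})$ [3] | $O(\frac1\epsilon\min\{1+\ln\Delta,\frac1\alpha\})$ | |
| Fixed $\ell$, overlapping colors | $O(\frac1{\epsilon\alpha})$, with violation [3] | $6.17$ | |
| Disjoint colors, proportional | $O(\ell^{3.81})$ [6] | $6.17$ | |

Our algorithms first cluster the points without regard to color and then repair the result. With violation allowed, the repair keeps one nearly fair subset of each cluster and turns the other points into singletons. The sharp constant in the first row comes from examining the balls of the LP metric at all radii together.

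For exact fairness, a dynamic program chooses the composition of each output cluster. It gives a $2$-approximation for finding the fair clustering closest to a given one. Whether a factor independent of the number of colors exists for that problem was asked in [8, Section 7.1].

Theorem 1 of [3] is printed with the term $1/(\epsilon\alpha^*)$, where $\alpha^*=\max_i(1-\alpha_i)/\alpha_i$. The argument, the introduction and the first corollary of [3] correspond to $\alpha^*/\epsilon$, and we use that reading. The literal reading would give $4+1/\epsilon$ whenever $\alpha\le 1/2$, which our Theorem 3 excludes unless P = NP.

### 1.2 Related Work

**Fairness in clustering.** Ahmadi et al. [1] and Ahmadian et al. [2] introduced fair correlation clustering for disjoint colors. Chakraborty et al. [5] studied the closest proportionally fair clustering for two colors. They solved it exactly for equal color classes, and within factors $17$ and $33$ for ratios $1:p$ and $p:q$. The follow-up [6] achieves $O(\ell^{3.81})$ for $\ell$ colors, and $O(\ell^{1.6}\log^{2.81}\ell)$ for equal classes. We take from [5, 6] the plan of repairing a color-blind clustering and applying the triangle inequality. Vakilian [17] recently used a related strategy for pairwise fair $k$-median, in which a dynamic program minimizes a proxy for the repair cost.

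Two earlier bounds keep better constants in special cases. For two equal color classes, the exact repair of [5] beats our factor $2$. For large $\alpha$ and unbounded $\ell$, the bound $4+1/\epsilon$ of [3] has a smaller constant than ours, and Theorem 3 shows that its order is optimal.

**Correlation clustering and rounding.** Without fairness, Chawla et al. [9] round the standard LP within a factor $2.06$. A recent preprint of García-Soriano and Schohn [13] gives a deterministic $1.387$-approximation. Taking LP balls as clusters goes back to Charikar et al. [7] and is also the basis of [3]. We further use the classical analyses of greedy multicover [12] and of randomized rounding [16].

## 2 Problem Definition and Preliminaries

Let $G=(V,E^+\cup E^-)$ be a complete signed graph with $n$ vertices and edge set $E$. Write $E^+(S)$ and $E^-(S)$ for the positive and negative edges inside $S$. A *clustering* $\mathcal C$ is a partition of $V$. Its cost $\mathsf{corr}(\mathcal C)$ counts the positive edges between clusters and the negative edges within clusters.

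The input also lists colors $V_1,\dots,V_\ell\subseteq V$ and rationals $\alpha_1,\dots,\alpha_\ell\in(0,1]$.

**Definition 1.** A set $S$ is *$\epsilon$-fair* if $|S\cap V_i|\le(1+\epsilon)\alpha_i|S|$ for all $i$, and *fair* if it is $0$-fair. A clustering is *fair* if all its clusters are fair. It is *$\epsilon$-feasible* if all its clusters with at least two vertices are $\epsilon$-fair.

A disjoint union of fair sets is fair. So a fair clustering exists exactly when $V$ is fair, which we assume. Let $\mathsf{OPT}$ be the least cost of a fair clustering.

Throughout, $0<\epsilon\le1$ and $\eta:=\epsilon/(1+\epsilon)$. Thus
$$\eta\le\frac12,\qquad 1-\eta=\frac1{1+\epsilon},\qquad \frac1\eta=1+\frac1\epsilon .$$
We write $H_\Delta=\sum_{k=1}^\Delta 1/k\le1+\ln\Delta$.

**Definition 2.** The distance $\mathsf{dist}(\mathcal C,\mathcal D)$ is the number of vertex pairs that are together in exactly one of the clusterings $\mathcal C$ and $\mathcal D$.

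Checking one edge at a time gives
$$\mathsf{corr}(\mathcal C)\le\mathsf{corr}(\mathcal D)+\mathsf{dist}(\mathcal C,\mathcal D),\qquad \mathsf{dist}(\mathcal C,\mathcal D)\le\mathsf{corr}(\mathcal C)+\mathsf{corr}(\mathcal D).\tag{1}$$

## 3 The Fair Correlation Clustering Algorithms

### 3.1 An LP Formulation

We use the relaxation of [3]. Its variables are $x_{uv}=x_{vu}\in[0,1]$, with $x_{uu}=0$. For $F\subseteq E$, let
$$\mathsf{LP}_x(F)=\sum_{uv\in F\cap E^+}x_{uv}+\sum_{uv\in F\cap E^-}(1-x_{uv}).$$
The LP minimizes $\mathsf{LP}_x(E)$ subject to the triangle inequalities $x_{uw}\le x_{uv}+x_{vw}$ and
$$\sum_{v\in V_i}(1-x_{uv})\le\alpha_i\sum_{v\in V}(1-x_{uv})\qquad\text{for all }u\in V,\ i\in[\ell].\tag{2}$$
Let $\mathsf{LP}^*$ be its optimum. The *vector of a clustering* is $1$ on separated pairs and $0$ elsewhere. The vector of a fair clustering is feasible and its objective value equals the clustering cost, so $\mathsf{LP}^*\le\mathsf{OPT}$.

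**Fact 1** ([9]). A deterministic polynomial-time algorithm finds a clustering $\mathcal D$ whose cost is at most $2.06$ times the optimum of the LP without (2). In particular, $\mathsf{corr}(\mathcal D)\le2.06\,\mathsf{LP}^*$.

### 3.2 The Algorithms

The first algorithm treats each cluster of $\mathcal D$ separately.

**Algorithm 1 (Trim).**

1. Compute an optimal LP solution $x$ and the clustering $\mathcal D$ of Fact 1.
2. For each $K\in\mathcal D$, list the following *candidates*.
   - The sets $\emptyset$ and $K$.
   - All *balls* $\{v\in K:x_{uv}\le\theta\}$ with $u\in K$ and $\theta\ge0$. There are at most $|K|^2$ of them.
   - One *greedy set* for each $m\in[n]$. Start with $S=K$, and call color $i$ *overfull* if $|S\cap V_i|>\lfloor\alpha_im\rfloor$. While some color is overfull, delete from $S$ a vertex that lies in the most overfull colors.
3. For each $K$, let $S_K$ be a largest $\epsilon$-fair candidate. Output $S_K$ as a cluster if it is nonempty, and output the vertices of $K\setminus S_K$ as singletons.

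The *extended* algorithm lists more candidates. Let $s_0=12\ln(4\ell)/(\eta^2\alpha)$. If $|K|\le s_0$, it adds all subsets of $K$. Otherwise it adds $\lceil8\ln n\rceil$ independent random sets for each $u\in K$. Each of these contains every $v\in K$ independently with probability $1-x_{uv}$.

The second algorithm moves vertices between clusters. The *type* of a vertex is the set of colors containing it. The *profile* $\pi(S)$ of a set $S$ counts its vertices of each type that occurs in $V$. Fairness is a system of homogeneous linear inequalities in the profile. Let $P$ be the set of profiles of fair subsets of $V$, including $0$. For profiles, $|z|$ denotes the coordinate sum and $z\wedge z'$ the coordinatewise minimum.

**Algorithm 2 (Rebalance).** The input is any clustering $\mathcal D$.

1. List the clusters of $\mathcal D$, followed by $n$ empty sets, as $K_1,\dots,K_J$.
2. Among all $z_1,\dots,z_J\in P$ with $\sum_jz_j=\pi(V)$, minimize
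$$\Phi(z)=\sum_{j=1}^J\Big(\frac{|K_j|^2+|z_j|^2}{2}-|z_j\wedge\pi(K_j)|^2\Big).$$
3. Start $C_j$ as a subset of $K_j$ with profile $z_j\wedge\pi(K_j)$. Distribute the unused vertices of each type so that $\pi(C_j)=z_j$ for all $j$. Output the nonempty sets $C_j$.

Step 3 is possible because the $z_j$ sum to $\pi(V)$.

### 3.3 The Main Result

**Theorem 1.** Algorithm 1 is deterministic, runs in time polynomial in the input size, and returns an $\epsilon$-feasible clustering $\mathcal C$ that satisfies both

**(a)** $\ \mathsf{corr}(\mathcal C)\le\big(\frac1{\epsilon^2}+\frac{11}\epsilon+12\big)\,\mathsf{LP}^*$, and

**(b)** $\ \mathsf{corr}(\mathcal C)\le\big(2.06+3.06\,(1+\frac1\epsilon)\min\{H_\Delta,\frac1\alpha\}\big)\,\mathsf{OPT}$.

The extended algorithm is slower by a factor $(4\ell)^{O(1/(\epsilon^2\alpha))}$. Its output is always $\epsilon$-feasible, and with probability at least $1-1/n$ it also satisfies

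**(c)** $\ \mathsf{corr}(\mathcal C)\le\big(\frac{16}\epsilon+18\big)\,\mathsf{OPT}$.

**Theorem 2.** Suppose that $\ell$ is fixed, or that the colors partition $V$ and $\alpha_i=|V_i|/n$ for all $i$. Given a $\beta$-approximate solution $\mathcal D$ of unconstrained correlation clustering, Algorithm 2 returns in polynomial time a fair clustering of cost at most $(3\beta+2)\,\mathsf{OPT}$.

**Corollary 1.** Both settings of Theorem 2 have a deterministic, exactly fair $6.17$-approximation, using $\beta=1.387$ from [13]. Using Fact 1 instead gives $8.18$.

Parts (a) and (c) of Theorem 1 have matching lower bounds.

**Theorem 3.** There are absolute constants $c,\epsilon_0>0$ such that the following holds for every fixed rational $0<\epsilon\le\epsilon_0$. It is NP-hard to find an $\epsilon$-feasible clustering of cost at most

**(a)** $\ \frac{1-c\sqrt\epsilon}{\epsilon^2}\,\mathsf{OPT}$ on general instances;

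**(b)** $\ \frac1{c\epsilon}\,\mathsf{OPT}$ on instances with all $\alpha_i\ge1/2$.

Section 4 proves Theorems 1 and 2, and Section 5 proves Theorem 3.

## 4 Analysis

### 4.1 Trimmed Clusters

Fix $K\in\mathcal D$ and let $s=|K|$. Algorithm 1 separates $\binom s2-\binom{|S_K|}2$ pairs inside $K$. This is at most
$$\mathsf{loss}(K):=\tfrac12\big(s^2-|S_K|^2\big).$$
We always have $\mathsf{loss}(K)\le s^2/2$. If some $\epsilon$-fair candidate has at least $(1-f)s$ vertices, then $\mathsf{loss}(K)\le fs^2$.

For any feasible LP solution $x$, we measure its disagreement with $K$ by
$$W_x(K)=\sum_{u\in K}\Big(\sum_{v\in K}x_{uv}+\sum_{v\notin K}(1-x_{uv})\Big).$$

**Theorem 4.** Let $x$ be the LP solution used by Algorithm 1, and let $y$ be the vector of an optimal fair clustering. Then:

**(i)** $\ \mathsf{loss}(K)\le\frac1{\eta^2}\mathsf{LP}_x(E^+(K))+\frac1\eta\big(|E^-(K)|+W_x(K)\big)$.

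**(ii)** $\ \mathsf{loss}(K)\le\frac1{2\eta}\min\{H_\Delta,\frac1\alpha\}\,W_y(K)$.

**(iii)** In the extended algorithm, $\mathsf{loss}(K)\le\frac1{2\eta}W_y(K)+\frac2\eta W_x(K)$ with probability at least $1-n^{-2}$.

All three parts use a well-placed vertex of $K$ and a sufficient condition for $\epsilon$-fairness.

**Lemma 1.** For every feasible $x$ there is a vertex $u\in K$, called an *$x$-center*, such that the numbers
$$a=\frac1s\sum_{v\in K}x_{uv},\qquad b=\frac1s\sum_{v\notin K}(1-x_{uv})$$
satisfy $s^2(a+b)\le W_x(K)$ and
$$\sum_{v\in K\cap V_i}(1-x_{uv})\le\alpha_i(1+b)s\qquad\text{for all }i.\tag{3}$$

*Proof.* Choose $u$ with the smallest term in the sum defining $W_x(K)$. That term is $s(a+b)$, which gives the first claim. Since $\sum_{v\in V}(1-x_{uv})\le(1+b)s$, inequality (3) follows from (2). ∎

**Lemma 2.** Let $\theta,f,b\ge0$ and $\theta+f+b\le\eta$. Suppose that $|S|\ge(1-f)s$ and that $(1-\theta)|S\cap V_i|\le\alpha_i(1+b)s$ for all $i$. Then $S$ is $\epsilon$-fair.

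*Proof.* We have $(1-\theta)(1-f)\ge1-\theta-f\ge1-\eta+b\ge(1-\eta)(1+b)$. Hence
$$|S\cap V_i|\le\frac{1+b}{1-\theta}\,\alpha_is\le\frac{1-f}{1-\eta}\,\alpha_is\le(1+\epsilon)\alpha_i|S|.\qquad∎$$

*Proof of Theorem 4(i).* Let $u$ be an $x$-center, with its numbers $a$ and $b$. Put $\phi=1-|S_K|/s$ and $\psi=\min\{\phi,\eta\}$. Since $\eta\le1/2$,
$$\mathsf{loss}(K)\le s^2\min\{\phi,\tfrac12\}\le\frac{s^2\psi}{2\eta}.\tag{4}$$

Let $B_\theta=\{v\in K:x_{uv}\le\theta\}$ and $f(\theta)=1-|B_\theta|/s$. Note that $\int_0^1f(\theta)\,d\theta=a$. We bound from both sides the integral
$$I=\int_0^\eta|B_\theta|\cdot|K\setminus B_\theta|\,d\theta=s^2\int_0^\eta f(\theta)\big(1-f(\theta)\big)\,d\theta .$$

A pair $v,w\in K$ is separated by $B_\theta$ for an interval of radii of length $|x_{uv}-x_{uw}|\le x_{vw}$. It therefore contributes at most $\min\{x_{vw},\eta\}$ to $I$. Using $x_{vw}$ for positive edges and $\eta$ for negative edges gives
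$$I\le\mathsf{LP}_x(E^+(K))+\eta|E^-(K)|.\tag{5}$$

For the lower bound, fix $\theta\in[0,\eta]$. By (3), $(1-\theta)|B_\theta\cap V_i|\le\alpha_i(1+b)s$ for all $i$. If $\theta+f(\theta)+b\le\eta$, then $B_\theta$ is an $\epsilon$-fair candidate by Lemma 2, and so $f(\theta)\ge\phi$. Otherwise $f(\theta)>\eta-\theta-b$. In both cases
$$f(\theta)\ge g(\theta):=\max\big\{0,\ \min\{\psi,\eta-\theta\}-b\big\}.$$
Because $g\le\eta$, it follows that
$$f(1-f)\ge g(1-f)\ge g-\eta f\ge\min\{\psi,\eta-\theta\}-b-\eta f.$$
Moreover, $\int_0^\eta\min\{\psi,\eta-\theta\}\,d\theta=\psi\eta-\psi^2/2\ge\psi\eta/2$. Therefore
$$I\ge\frac{s^2\psi\eta}2-\eta s^2(a+b)\ge\eta^2\,\mathsf{loss}(K)-\eta W_x(K),$$
where the last step uses (4) and Lemma 1. Combine this with (5) and divide by $\eta^2$. ∎

*Proof of Theorem 4(ii).* Let $u$ be a $y$-center, and let $C^*$ be its cluster in the optimal fair clustering. Then $t:=|K\setminus C^*|=as$ and $m:=|C^*|\le(1+b)s$.

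Consider the greedy process for this $m$. Define the *excess* of the current set $S$ as
$$e(S)=\sum_i\max\{0,\ |S\cap V_i|-\lfloor\alpha_im\rfloor\}.$$
Deleting $v$ lowers the excess by the number $d(v)$ of overfull colors containing $v$. Since $C^*$ is fair, the $i$-th term of $e(S)$ is at most $|(S\setminus C^*)\cap V_i|$. Summing over overfull colors gives $e(S)\le\sum_{v\in S\setminus C^*}d(v)$.

Thus the initial excess is at most $\Delta t$, and a step taken at excess $e>0$ lowers it by at least $\lceil e/t\rceil$. Spread one unit of cost for each step evenly over the units of excess it removes. The unit that takes the excess from $k$ to $k-1$ pays at most $1/\lceil k/t\rceil$. So the number of steps is at most
$$\sum_{k=1}^{\Delta t}\frac1{\lceil k/t\rceil}=tH_\Delta .$$

The greedy set therefore has at least $(1-H_\Delta a)s$ vertices, and at most $\alpha_i(1+b)s$ of color $i$. If $H_\Delta a+b\le\eta$, it is $\epsilon$-fair by Lemma 2 with $\theta=0$, and $\mathsf{loss}(K)\le H_\Delta as^2$. Otherwise
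$$\mathsf{loss}(K)\le\frac{s^2}2\le\frac{s^2(H_\Delta a+b)}{2\eta}.$$
Both bounds are at most $H_\Delta W_y(K)/(2\eta)$.

For the bound with $1/\alpha$, we may assume that $K$ is not $\epsilon$-fair, since otherwise its loss is zero. Then some color $i$ has
$$(1+\epsilon)\alpha_is<|K\cap V_i|\le\alpha_i(1+b)s+as.$$
Hence $\eta<\epsilon<(a+b)/\alpha$, and $\mathsf{loss}(K)\le s^2/2\le W_y(K)/(2\eta\alpha)$. ∎

*Proof of Theorem 4(iii).* If $s\le s_0$, the set $K\cap C^*$ from the preceding proof is a candidate. It has $(1-a)s$ vertices, and at most $\alpha_i(1+b)s$ of color $i$. The two cases used for the greedy set, with $1$ in place of $H_\Delta$, give $\mathsf{loss}(K)\le W_y(K)/(2\eta)$.

If $s>s_0$, let $u$ be an $x$-center with numbers $a$ and $b$, and let $S$ be one random set drawn for $u$. The expectation of $|K\setminus S|$ is $as$. By Markov's inequality, $|S|\ge(1-2a)s$ with probability at least $1/2$.

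By (3), the expectation of $|S\cap V_i|$ is at most $\mu_i:=\alpha_i(1+b)s$. Since $\mu_i\ge\alpha s_0$, the Chernoff bound gives
$$\Pr\big[\,|S\cap V_i|>(1+\eta/2)\mu_i\,\big]\le e^{-\eta^2\mu_i/12}\le\frac1{4\ell}.$$
So with probability at least $1/4$, we have both $|S|\ge(1-2a)s$ and $(1-\eta/2)|S\cap V_i|\le\mu_i$ for all $i$. Some set drawn for $u$ has these properties, except with probability at most $(3/4)^{8\ln n}\le n^{-2}$.

If $2a+b\le\eta/2$, that set is $\epsilon$-fair by Lemma 2 with $\theta=\eta/2$, and $\mathsf{loss}(K)\le2as^2$. Otherwise $\mathsf{loss}(K)\le s^2/2\le s^2(2a+b)/\eta$. Both bounds are at most $2W_x(K)/\eta$. ∎

### 4.2 Rebalanced Clusters

**Theorem 5.** For every input $\mathcal D$, Algorithm 2 returns a fair clustering $\mathcal C$ with
$$\mathsf{dist}(\mathcal D,\mathcal C)\le2\,\mathsf{dist}(\mathcal D,\mathcal F)\qquad\text{for every fair clustering }\mathcal F.$$
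Given $P$, it runs in time polynomial in $n$ and $|P|$.

A *cell* of two clusterings $\mathcal D$ and $\mathcal F$ is a nonempty set $K\cap F$ with $K\in\mathcal D$ and $F\in\mathcal F$. We call $K$ its *row* and $F$ its *column*. Counting pairs gives
$$\mathsf{dist}(\mathcal D,\mathcal F)=\sum_K\binom{|K|}2+\sum_F\binom{|F|}2-2\sum_{\text{cells }X}\binom{|X|}2 .$$
The linear terms cancel, so
$$\mathsf{dist}(\mathcal D,\mathcal F)=\frac12\sum_K|K|^2+\frac12\sum_F|F|^2-\sum_{\text{cells }X}|X|^2.\tag{6}$$
The objective $\Phi$ gives credit for at most one cell in each row and column. The next lemma bounds the credit it misses.

**Lemma 3.** There is a set $\mathcal M$ of cells, no two in the same row or column, with $\sum_{X\notin\mathcal M}|X|^2\le\mathsf{dist}(\mathcal D,\mathcal F)$.

*Proof.* Scan the cells from largest to smallest. Add a cell to $\mathcal M$ if its row and column are both unused. Every rejected cell $X$ shares a row or a column with some $Y\in\mathcal M$ that has $|Y|\ge|X|$. It cannot share both. So the $|X||Y|\ge|X|^2$ pairs between $X$ and $Y$ all count towards the distance. Such a pair has exactly one endpoint in a rejected cell, so it is used for only one $X$. ∎

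*Proof of Theorem 5.* Every output cluster has its profile in $P$ and is therefore fair. Since $|K_j\cap C_j|\ge|z_j\wedge\pi(K_j)|$, equation (6) gives $\mathsf{dist}(\mathcal D,\mathcal C)\le\Phi(z)$.

Let $\mathcal F$ be fair, and take $\mathcal M$ from Lemma 3. For each cell $K_j\cap F\in\mathcal M$, set $z'_j=\pi(F)$. Then $|z'_j\wedge\pi(K_j)|\ge|K_j\cap F|$. Assign the profiles of the other clusters of $\mathcal F$ to distinct indices $j$ with $K_j=\emptyset$, and set all remaining $z'_j$ to $0$. This choice is allowed in Step 2. By (6) and Lemma 3,
$$\Phi(z)\le\Phi(z')\le\mathsf{dist}(\mathcal D,\mathcal F)+\sum_{X\notin\mathcal M}|X|^2\le2\,\mathsf{dist}(\mathcal D,\mathcal F).$$

It remains to implement Step 2. Every partial sum $z_1+\dots+z_j$ of an allowed choice satisfies the fairness inequalities and is at most $\pi(V)$ in each coordinate. It therefore lies in $P$. For each $j$ and each partial sum, a dynamic program stores the least value of the first $j$ terms of $\Phi$. It has $O(n|P|)$ states and $O(n|P|^2)$ transitions. ∎

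### 4.3 Proof of Theorems 1 and 2

*Proof of Theorem 1.* Step 3 of Algorithm 1 guarantees $\epsilon$-feasibility. The candidate lists can be built and tested in polynomial time, apart from the at most $2^{s_0}=(4\ell)^{O(1/(\epsilon^2\alpha))}$ subsets per cluster in the extended algorithm.

Let $d$ be the vector of $\mathcal D$, and let $\sigma$ be the indicator vector of $E^-$. With norms taken over $E$, every feasible $x$ has $\mathsf{LP}_x(E)=\|x-\sigma\|_1$, and $\mathsf{corr}(\mathcal D)=\|d-\sigma\|_1$. Hence
$$\sum_{K\in\mathcal D}W_x(K)=2\|x-d\|_1\le2\big(\mathsf{LP}_x(E)+\mathsf{corr}(\mathcal D)\big).$$
For the vectors $x$ and $y$ of Theorem 4, Fact 1 now gives
$$\sum_KW_x(K)\le6.12\,\mathsf{LP}^*,\qquad\sum_KW_y(K)\le6.12\,\mathsf{OPT},\qquad\sum_K|E^-(K)|\le2.06\,\mathsf{LP}^*.$$
By (1), $\mathsf{corr}(\mathcal C)\le2.06\,\mathsf{LP}^*+\sum_K\mathsf{loss}(K)$. Summing Theorem 4(i) over $K$ yields
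$$\mathsf{corr}(\mathcal C)\le\Big(2.06+\frac1{\eta^2}+\frac{8.18}\eta\Big)\mathsf{LP}^*=\Big(\frac1{\epsilon^2}+\frac{10.18}\epsilon+11.24\Big)\mathsf{LP}^*,$$
which proves (a). Summing Theorem 4(ii) proves (b). With probability at least $1-1/n$, the bound of Theorem 4(iii) holds for all $K$. The ratio is then at most $2.06+15.3/\eta\le16/\epsilon+18$, which proves (c). ∎

*Proof of Theorem 2.* For fixed $\ell$, we list $P$ by testing at most $(n+1)^{2^\ell}$ vectors. In the proportional case $\sum_i\alpha_i=1$, so a fair set meets every constraint with equality. With $g=\gcd(|V_1|,\dots,|V_\ell|)$, this gives $P=\{\frac kg\pi(V):k=0,\dots,g\}$, which has at most $n+1$ elements.

Let $\mathcal F$ be an optimal fair clustering. The unconstrained optimum is at most $\mathsf{OPT}$, so $\mathsf{corr}(\mathcal D)\le\beta\,\mathsf{OPT}$. By (1) and Theorem 5,
$$\mathsf{corr}(\mathcal C)\le\mathsf{corr}(\mathcal D)+2\,\mathsf{dist}(\mathcal D,\mathcal F)\le3\,\mathsf{corr}(\mathcal D)+2\,\mathsf{OPT}\le(3\beta+2)\,\mathsf{OPT}.\qquad∎$$

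## 5 Lower Bounds

In this section $\epsilon$ is fixed and sufficiently small, and the constants in asymptotic notation are absolute.

Define the *saving* of a cluster as $w(C)=|E^+(C)|-|E^-(C)|$. Then $\mathsf{corr}(\mathcal C)=|E^+|-\sum_{C\in\mathcal C}w(C)$, and singletons save nothing.

In both reductions the positive edges form disjoint cliques. If the largest intersection of $C$ with a clique has size $\kappa$, then $|E^+(C)|\le|C|(\kappa-1)/2$. Therefore
$$w(C)=2|E^+(C)|-\binom{|C|}2\le\frac{|C|\,(2\kappa-1-|C|)}2\le\binom\kappa2.\tag{7}$$
The last step holds because $(|C|-\kappa)(|C|-\kappa+1)\ge0$ for integers.

### 5.1 Arbitrary Fairness Parameters

We use the following theorem of Dinur, Guruswami, Khot and Regev.

**Fact 2** ([11]; see also [14, Theorem 5]). For every fixed $k\ge3$ and $\delta>0$, there is a polynomial-time reduction from 3SAT to $k$-uniform hypergraphs with these properties. A satisfiable formula gives a hypergraph with a vertex cover containing at most a $(1+\delta)/(k-1)$ fraction of the vertices. For an unsatisfiable formula, every vertex cover contains at least a $1-\delta$ fraction.

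We place hypergraphs of many different uniformities inside one clique and turn their edges into colors. A cluster that discards a vertex cover of one hypergraph becomes smaller, and this forces it to discard a cover of the next. If the covers are large, the process destroys the cluster.

**Parameters.** Let $q=\lceil\epsilon^{-1/2}\rceil$, and let $p_t=\lfloor q/(t\epsilon)\rfloor$ for $t=1,\dots,q+1$. Then
$$p_t\ge q,\qquad\frac{t\epsilon}q\le\frac1{p_t}\le(1+O(\epsilon))\frac{t\epsilon}q.\tag{8}$$
Apply Fact 2 to one formula with $k=p_t+1$ and $\delta=\eta$, obtaining hypergraphs $\Gamma_1,\dots,\Gamma_{q+1}$. By taking disjoint copies, we may assume that they all have the same number $N$ of vertices. Let $B$ be the disjoint union of their vertex sets, and put
$$s=\Big\lfloor\frac{qN}\epsilon\Big\rfloor,\qquad r=\Big\lfloor\sum_{t=1}^{q+1}\frac{(1+\eta)N}{p_t}\Big\rfloor,\qquad M=\Big\lceil\frac sq\Big\rceil,\qquad h=\frac{\eta s}q.$$
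By (8), $\sum_t1/p_t\le(1+O(\sqrt\epsilon))\,\epsilon q/2$. Also $h=\Theta(\epsilon^{3/2}s)$ and $\eta/\epsilon=1-\eta$. Hence
$$|B|\le2\epsilon s,\qquad r\le(1+O(\sqrt\epsilon))\frac{\epsilon^2s}2,\qquad r<h\le(1-\eta)N.\tag{9}$$

**The instance.** There are $M$ disjoint positive cliques $K_1,\dots,K_M$, each of size $s+r$. All other edges are negative. Clique $K_j$ consists of a copy $B_j$ of $B$ and a set $A_j$ of *core* vertices. The colors are the following sets $Z$:

1. each single core vertex;
2. each pair of core vertices from different cliques;
3. each set consisting of $q$ vertices of some $A_j$ and one vertex of some $B_{j'}$ with $j'\ne j$;
4. each hyperedge of each $\Gamma_t$, in each copy $B_j$.

Colors of the first kind have $\alpha_Z=1/s$. All others have $\alpha_Z=(|Z|-1)/s$. For fixed $\epsilon$ the instance has polynomial size. The set $V$ is fair, since $|V|\ge2s$ and $|Z|\le2\alpha_Zs$.

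If an $\epsilon$-fair set $C$ contains a whole color $Z$, then $|C|\ge(1-\eta)|Z|/\alpha_Z$. This reads
$$|C|\ge(1-\eta)s\ \text{ for the first kind},\qquad|C|\ge(1-\eta)s\Big(1+\frac1{|Z|-1}\Big)\ \text{ for the others}.\tag{10}$$

**Lemma 4.** If the formula is satisfiable, then $\mathsf{OPT}\le(1+O(\sqrt\epsilon))\,\epsilon^2Ms^2/2$.

*Proof.* Take the small vertex covers of all the $\Gamma_t$ and pad their union to a set $R\subseteq B$ of size $r$. Let $R_j$ be its copy in $B_j$. Form the clusters $K_j\setminus R_j$, and for each $v\in R$ form a cluster from the $M$ copies of $v$.

The cluster $K_j\setminus R_j$ has size $s$ and contains no whole color of kinds 2, 3 or 4. It is therefore fair. A cluster of copies contains no core vertex and meets each color of kinds 3 and 4 at most once. It is fair because these colors have $\alpha_ZM\ge qM/s\ge1$.

At most $Mr(s+r)$ positive edges are cut, and at most $rM^2$ negative edges lie within clusters. The bound follows from (9) and $M=O(\sqrt\epsilon\,s)$. ∎

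**Lemma 5.** If the formula is unsatisfiable, then no $\epsilon$-fair set $C\subseteq K_j$ contains a core vertex.

*Proof.* Suppose that $C$ is such a set. Let $t$ be the largest index for which $C$ contains a hyperedge of $\Gamma_t$, or let $t=0$ if there is none. Apply (10) to that hyperedge, or to a core vertex when $t=0$. By (8) and $(1-\eta)\epsilon=\eta$,
$$|C|\ge(1-\eta)s\Big(1+\frac{t\epsilon}q\Big)=s-(q-t)h.$$
For each of the $q+1-t$ indices $t'>t$, the vertices of $\Gamma_{t'}$ in $B_j\setminus C$ form a vertex cover. Each such cover has at least $(1-\eta)N\ge h$ vertices. Since $r<h$,
$$|C|\le s+r-(q+1-t)h<s-(q-t)h,$$
a contradiction. ∎

**Lemma 6.** If the formula is unsatisfiable, then every $\epsilon$-feasible clustering costs at least $(1-O(\sqrt\epsilon))Ms^2/2$.

*Proof.* Every cluster $C$ with at least two vertices is $\epsilon$-fair and falls into one of three cases.

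*Case 1: $C$ has core vertices from two cliques.* Then $|C|\ge2(1-\eta)s$ by (10), while $\kappa\le s+r$. By (7), $w(C)\le(r+\eta s)|C|=O(\epsilon s)|C|$.

*Case 2: $C$ has fewer than $q$ core vertices in each clique.* Then $\kappa\le q+|B|=O(\epsilon s)$, and (7) again gives $w(C)\le O(\epsilon s)|C|$.

*Case 3: $C$ has at least $q$ core vertices, all in one clique $K_j$.* By Lemma 5, $C$ contains a vertex of some $B_{j'}$ with $j'\ne j$. It therefore contains a color of kind 3, and (10) gives
$$|C\setminus K_j|\ge(1-\eta)s\Big(1+\frac1q\Big)-s-r\ge\frac s{2q}.$$
The vertices of $C\setminus K_j$ all lie in $B_1\cup\dots\cup B_M$, which has size at most $2\epsilon sM$. So there are at most $4\epsilon qM=O(\sqrt\epsilon)M$ clusters in this case. By (7), each saves at most $\binom{s+r}2\le s^2$.

Since $|V|\le2Ms$, Cases 1 and 2 together save at most $O(\epsilon)Ms^2$. Case 3 saves at most $O(\sqrt\epsilon)Ms^2$. Finally, $|E^+|\ge M\binom s2\ge(1-\epsilon)Ms^2/2$. ∎

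*Proof of Theorem 3(a).* The bounds of Lemmas 6 and 4 have ratio $(1-O(\sqrt\epsilon))/\epsilon^2$. An algorithm with a smaller approximation ratio would decide 3SAT. ∎

### 5.2 Large Fairness Parameters

**Fact 3** (Petrank [15]). There are constants $\gamma>0$ and $D$ for which the following is NP-hard. The input consists of disjoint sets $X_1,X_2,X_3$ of size $N$ and a set of triples in $X_1\times X_2\times X_3$, with every element in at most $D$ triples. The task is to distinguish instances with $N$ disjoint triples from instances with at most $(1-\gamma)N$ disjoint triples.

*Proof of Theorem 3(b).* We may assume that every element lies in some triple. Let $q=\lceil1/\epsilon\rceil-2$. For each $j\in X_1$, create a positive clique $A_j=\{a_{j,1},\dots,a_{j,q}\}$. Add the elements of $X_2\cup X_3$ as vertices with no positive edges.

A *selector* for $j$ is a set obtained by choosing $v$ or $v'$ from each triple $(j,v,v')$. There are at most $2^D$ selectors for $j$. For every $j$, every selector $T$ for $j$, and every $k\in[q]$, create the color
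$$V_{j,T,k}=V\setminus\big(T\cup\{a_{j',k}:j'\ne j\}\big)$$
with parameter $(q+1)/(q+2)\ge1/2$. Every color omits at least $N=|V|/(q+2)$ vertices, so $V$ is fair.

Suppose that there are $N$ disjoint triples. For each such triple $(j,v,v')$, form the cluster $A_j\cup\{v,v'\}$. It has $q+2$ vertices, and every color omits at least one of them. This clustering is fair, so $\mathsf{OPT}\le(2q+1)N$.

Now suppose that at most $(1-\gamma)N$ triples are disjoint. Take an $\epsilon$-feasible clustering and a cluster $C$ with $w(C)>0$. Assign $C$ to an index $j$ that maximizes $|C\cap A_j|$, so that $\kappa=|C\cap A_j|$. By (7), $|C\setminus A_j|<\kappa\le q$. Hence there is a $k\in[q]$ such that $C$ contains no $a_{j',k}$ with $j'\ne j$.

Since $(1+\epsilon)(q+1)/(q+2)<1$, the cluster $C$ is not contained in any color $V_{j,T,k}$. It therefore meets every selector $T$ for $j$. It follows that $C$ contains both $v$ and $v'$ for some triple $(j,v,v')$, because otherwise some selector would avoid $C$.

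Choosing one assigned cluster for each index in use now gives disjoint triples. So at most $(1-\gamma)N$ indices are in use. By (7), the clusters assigned to one index save at most $\binom q2$ in total. As $|E^+|=N\binom q2$, the cost is at least $\gamma N\binom q2$.

The ratio between the two cases is at least $\gamma\binom q2/(2q+1)=\Omega(1/\epsilon)$. ∎

Both reductions put each vertex in many colors. They leave open whether the factor $H_\Delta$ in Theorem 1(b) is necessary.
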